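# Online Fair Division: a short proof that Balanced Like is strategy-proof for two agents with 0/1 utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksandrov, Aziz, Gaspers and Walsh showed that the Balanced Like mechanism is strategy-proof for two agents with 0/1 utilities. We give a complete proof that needs one counting inequality and an inspection of one round. It shows that, against any fixed bids of the other agent, sincere bidding is optimal for every outcome of the coin tosses and at every point in time. Still for two agents, the same argument covers unequal entitlements, and additive utilities whose positive values do not increase in order of arrival.

## 1 Introduction

A food bank has to hand out donations as they come in. A natural policy is to favour the charity that has received the least so far. Can a charity exploit this by turning down food now to gain priority later?

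Aleksandrov, Aziz, Gaspers and Walsh [2015] formalised this policy as the Balanced Like mechanism. They found that it can be manipulated with three agents, or with general utilities. Their central positive result on incentives, and the one with the longest argument, is that it cannot be manipulated with two agents and 0/1 utilities (their Theorem 3). Their proof sketch removes misreports one at a time, using three lemmas about expected utilities in a tree of allocations.

In this note, we prove the theorem directly. We run the mechanism twice with the same coins, once with sincere bids and once with strategic bids, and show that the strategic run can never take the lead.

## 2 Online fair division

There are two agents, and $m$ indivisible items arrive one after another. Utilities are non-negative and additive. An agent *likes* an item if her utility for it is positive. With *0/1 utilities*, her utility for a bundle is the number of liked items in it. When an item arrives, each agent either bids for it or passes. She is *sincere* if she bids for exactly the items she likes.

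The Balanced Like mechanism treats each item as follows.

- If nobody bids, the item is not allocated.
- If one agent bids, that agent receives it.
- If both bid, the item is *contested*. It goes to the agent who currently holds fewer items, and a fair coin breaks a tie.

A mechanism is *strategy-proof* if sincere bidding maximises each agent's expected utility, for every sequence of items and every fixed set of bids of the other agent. Those bids may be sincere or not. The strategic agent may know them, and the whole sequence of items, in advance. We also let her randomise and adapt her bids to earlier outcomes.

## 3 Strategy-proofness

Suppose that a strategic agent has exactly the utility that sincerity would have given her by now. Then she holds at least as many items as she would have held and, as we shall see, her opponent holds at most as many. So she has gained no priority with which to move ahead.

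**Theorem 1** (Aleksandrov et al. [2015]). *Balanced Like is strategy-proof for two agents with 0/1 utilities.*

**Proof.** By symmetry, it suffices to consider agent 1. Toss one coin per item in advance, to be used if that item is tied. This does not change the distribution of outcomes. Fix these coins, the bids of agent 2 and any random choices of agent 1. Run the mechanism twice in parallel: a *sincere run*, and a *strategic run* in which agent 1 bids in any way she pleases.

At any moment, let agents 1 and 2 hold $x$ and $y$ items in the sincere run, and $x'$ and $y'$ items in the strategic run. Let $u'\le x'$ be the number of liked items that agent 1 holds in the strategic run. Her utilities in the two runs are thus $x$ and $u'$.

The items counted by $u'$ and $y'$ are distinct, and each is liked by agent 1 or bid for by agent 2. Hence all of them have also been allocated in the sincere run, so

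$$u'+y'\;\le\;x+y. \tag{1}$$

We claim that $u'\le x$ at all times. If not, consider the first item after which $u'>x$. Both counts start at 0 and grow by 0 or 1 per item. So $u'=x$ just before this item, and agent 1 likes the item, wins it in the strategic run, and loses it in the sincere run. She can only lose it if agent 2 bids, so it is contested in both runs. Just before it is allocated, $u'=x$ gives

$$x\le x' \qquad\text{and, by (1),}\qquad y\ge y'. \tag{2}$$

She wins the contest in the strategic run, so either $x'<y'$, or $x'=y'$ and the coin favours her. By (2), either $x<y$, or $x=y$ and the same coin favours her. She therefore wins it in the sincere run too, a contradiction.

Hence $u'\le x$ after the last item. Taking expectations proves the theorem. $\Box$

Expectations enter only in the last line. An agent therefore gains nothing by lying even if she sees every coin in advance, and this remains true wherever the sequence of items is cut off.

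Why does the proof need two agents? With more agents, counting bounds only the *total* holding of agent 1's opponents. The counterexample of Aleksandrov et al. [2015, Theorem 2] shows that this is not enough.

**Example 1.** With three agents, Balanced Like chooses uniformly among the bidders who hold the fewest items. Let $a,b,c$ arrive in this order. Agent 1 likes all three, agent 2 bids for $a$ and $c$, and agent 3 bids for $b$. Suppose every tie favours agent 1.

If she is sincere, the agents hold $(1,0,1)$ items when $c$ arrives, and she loses $c$. If she passes on $a$, they hold $(1,1,0)$ items, and she wins $c$. Her opponents hold one item between them in both runs, but her lie has made the holder the one she is about to meet.

It also matters that the opponent's bids are fixed, as they are when the opponent is sincere.

**Example 2.** Agent 1 has utility 1 for each of three items. Agent 2 passes on the first, and bids for the other two exactly when agent 1 takes the first. Sincerity gives agent 1 an expected utility of $1+0+\frac12$. Passing on the first item gives her 2.

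## 4 Entitlements and non-increasing utilities

The proof uses little about how contests are decided. Consider a two-agent mechanism that treats uncontested items as Balanced Like does, gives each contested item to one of the agents, and draws its randomness in advance, independently of the bids. Call it *monotone* if, for each item and each outcome of the randomness:

- the winner of a contest depends only on the numbers of items that the two agents hold; and
- the winner would still win if she held no more items and her opponent no fewer.

For instance, given entitlements $w_1,w_2>0$, we can compare $x/w_1$ with $y/w_2$, favour the agent with the smaller ratio, and break ties with a coin. This monotone mechanism is the Weighted Balanced Like mechanism of Chatterjee, Sen and Wang [2023].

**Theorem 2.** *With two agents, every monotone mechanism is strategy-proof provided that each agent's positive utilities are non-increasing in order of arrival. In particular, this holds for 0/1 utilities.*

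**Proof.** Fix the randomness, and define the two runs and the counts $x,y,x',y',u'$ as before. The derivation of (1) and (2) does not use the rule for contests. Monotonicity and (2) then give the same contradiction, so $u'\le x$ at all times.

Hence, if agent 1 receives a $j$th liked item in the strategic run, she receives her $j$th liked item in the sincere run no later. By assumption, the latter is worth at least as much to her. Summing over $j$ and taking expectations proves the theorem. $\Box$

The condition on utilities cannot simply be dropped, as Example 1 of Aleksandrov et al. [2015] shows. Suppose an agent values two successive items at $\frac14$ and $\frac34$, and her opponent bids for both. Under Balanced Like she expects $\frac12$ from sincerity, but gets $\frac34$ by passing on the first item.

## 5 Related work

The online model is due to Walsh [2014]. The proof sketch of Theorem 1 by Aleksandrov et al. [2015] uses a memorylessness property of allocation trees and three inequalities between expected utilities, each to be established by backward induction. A further induction removes the last misreport, with one case for a false bid and four for a withheld bid. Our proof needs none of these steps.

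Their Lemma 3, as printed in the arXiv version, also appears to have its inequality reversed. It says that an extra item in agent 2's hands cannot help agent 1. But with one contested item left, agent 1 expects $\frac12$ from holdings $(0,0)$ and 1 from holdings $(0,1)$.

The only other argument for Theorem 1 that we know of is by Chatterjee et al. [2023, Theorem 10]. They state it for Weighted Balanced Like with two agents and 0/1 utilities, so that case of Theorem 2 is theirs. They distinguish three kinds of single misreport, and in the hardest case follow probabilities along paths of a game tree. In the other two cases, they do not analyse the effect of the misreport on later rounds. Our proof handles any combination of misreports at once.

The closest technique is that of Fikioris, Agarwal and Tardos [2022, Theorem 3.6]. They study dynamic max-min fair division of a divisible resource among any number of users, and bound the gain from lying by a factor of $\frac32$. They too examine the first round in which a strategic run gets too far ahead of the sincere one, and compare priorities in the two runs. Their argument relies on a lemma bounding the users' total gain, and on a separate theorem that over-reporting does not help. In our two-agent setting, inequality (1) does both jobs, because it counts only *liked* items for the strategic agent but *all* items for her opponent.

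Sharing coins between two runs is a standard coupling. Truthfulness for every outcome of the coins is known as universal truthfulness, and goes back to Nisan and Ronen [2001].

## 6 Conclusions

For two agents with 0/1 utilities, the strategy-proofness of Balanced Like follows from two facts. Sincere bidding leaves no item unallocated that the agent likes or her opponent bids for. And holding fewer items, against an opponent who holds more, never hurts in a contest. A food bank serving two such charities can therefore give them different entitlements, or bias the tie-breaking coin, without rewarding insincere bids.
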